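# AN OCCAM'S RAZOR FOR BAYESIAN FILTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many particles are needed to track the beliefs of a partially observable system when a learned model can describe them. Suppose the model describes the true belief updates of an episode in $L\ge1$ nats, with total error $\Xi$. We give a filter that is not told this description, calls a black-box simulator $n$ times per step, and has expected total variation error at most $6\sqrt{L/n}+4\Xi$. This is minimax optimal up to a constant factor. The state space, the observation space and the horizon affect the bound only through $L$ and $\Xi$. The filter needs no mixing, positivity or likelihood evaluations, and the model need not represent the updates of inaccurate beliefs. In the setting of Neural Bayesian Filtering, with $m$-dimensional embeddings, observation set $Y$ and horizon $T$, the optimal number of particles for error $\epsilon$ is $\tilde\Theta(m|Y|T/\epsilon^2)$. Our bounds count simulator calls, not running time.

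## 1 INTRODUCTION

A card player who sees the outcome of a round must revise a distribution over the opponent's hidden hand. This distribution is called a *belief*. There may be far too many hands to list, and the rules and the opponent's policy may be available only as a program that simulates one move. Even so, the beliefs that arise in play often have short descriptions.

Solinas et al. (2025) build Neural Bayesian Filtering (NBF) on this observation. NBF stores a belief as an embedding vector. At each step it generates particles from the embedding, simulates and weights them, and embeds the result. In their experiments it needs far fewer particles than a particle filter, which they attribute to what the model knows about the task's beliefs. Their convergence theorem is asymptotic at a fixed horizon and assumes an idealized model. It leaves open how much simulation a model of the beliefs can save.

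There are three obstacles to an answer. First, a filter updates its own estimate. The result can fall outside the model even when every true belief lies inside, and losing a constant factor at each refit gives an exponential bound. Second, with high-dimensional observations, every particle can receive negligible weight in a single step. Third, without mixing, sampling errors need never be forgotten.

In this paper we introduce the **market filter**, which overcomes all three. Each candidate description of the belief updates acts as a trader. Simulated transitions settle the traders' bets, and the filter reports the market price. If that price drifts from the true belief, the correct trader's wealth grows exponentially in the number of particles. Total wealth is essentially conserved, so the drift is limited by the correct trader's initial share, which is determined by its description length.

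### 1.1 MAIN CONTRIBUTIONS

**The Minimax Error of Filtering with a Model** We show that the optimal error is of order $\min\{1,\sqrt{L/n}+\Xi\}$ (Theorems 4.1 and 4.2). The upper bound holds on general spaces and under adaptively chosen controls. We also show that short descriptions are necessary for filtering with few particles (Proposition 4.3).

**Guarantees for Learned Filters** We obtain particle counts that do not depend on the observation space, the optimal count for belief embeddings, and bounds over an infinite horizon without mixing. We also show that the model can be learned from the filter's own particles, a direction proposed by Solinas et al. (2025).

## 2 BACKGROUND

### 2.1 NOTATION

The **state space** $X$ and **observation space** $Y$ are standard Borel. We write $\Delta X$ for the probability measures on $X$, $\mu(f)$ for $\int f\,d\mu$, and $\mathrm{TV}$ for total variation distance. Logarithms are natural. All maps are measurable, and densities are taken in jointly measurable versions.

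The initial state has a known law $p_0$. We combine the transition function, emission function and control at step $t$ into one kernel $M_t(dx',dy\mid x)$. This kernel may be chosen using earlier observations and earlier outputs of the filter, but with no other information about the hidden state. We write $\mu M_t$ for the law of $(x',y)$ when $x\sim\mu$. The **belief** $p_t$ is the conditional law of $x'$ under $p_{t-1}M_t$, given that $y$ equals the real observation $y_t$.

A **simulator call** takes a state $x$ and returns an independent draw from $M_t(\cdot\mid x)$. A filter with $n$ **particles** makes $n$ calls per step and outputs $q_t\in\Delta X$. Expectations cover both the real observations and the filter's randomness.

The $\sigma$-field $\mathcal F_{t-1}$ records the observations and the filter's randomness before step $t$, together with the kernels $M_1,\dots,M_t$. It may also contain auxiliary randomness that carries no information about the hidden state. Given $\mathcal F_{t-1}$ and the simulations at step $t$, the real pair $(x_t,y_t)$ has law $p_{t-1}M_t$.

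### 2.2 CLASSICAL FILTERING GUARANTEES

**Particle filters** have time-uniform error bounds under mixing conditions (Del Moral & Guionnet, 2001). Their cost can be exponential in the dimension of the observation (Snyder et al., 2008), although localization helps when correlations decay in space (Rebeschini & van Handel, 2015).

**Projection methods** replace each updated belief by a member of a tractable family. Boyen & Koller (1998) bound the resulting error using mixing and an assumed bound on the error of each projection. Koller & Fratkina (1998) fit the family to simulated particles.

## 3 DESCRIBING BELIEF UPDATES

We treat a learned model as a code for belief updates. This covers belief embeddings, conditional generators and recurrent filters in one definition.

### 3.1 MODEL DEFINITION

**Belief Codes.** A **rule** is a map $g:Y\to\Delta X$ that proposes a belief for each possible next observation. A **belief code** is a tree of label sequences, called **paths**. At step $t$, each path $h$ of length $t-1$ has finitely many extensions $(h,\theta)$, with positive probabilities $\Pi_t(\theta\mid h)$ that sum to one. Each extension names a rule $g_{(h,\theta)}$. The filter knows the code, and the code at step $t$ may depend on anything the filter knows before that step.

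**Length and Error.** A **reference path** is any sequence $h_t^*=(\theta_1^*,\dots,\theta_t^*)$ in which $\theta_t^*$ is $\mathcal F_{t-1}$-measurable. Thus $\theta_t^*$ may depend on $p_{t-1}$ and $M_t$, but not on $y_t$. Its **length** and **error** are

$$
L_t\stackrel{\text{def}}{=}\sum_{s\le t}\log\frac1{\Pi_s(\theta_s^*\mid h_{s-1}^*)},\qquad
\Xi_t\stackrel{\text{def}}{=}\sum_{s\le t}\xi_s,\qquad
\xi_s\stackrel{\text{def}}{=}\mathrm{TV}\big(p_s,g_{h_s^*}(y_s)\big).
$$

The filter is not told the reference path. The code does not have to describe the kernels, the law of the observations, or the update of any belief other than the true one.

### 3.2 ILLUSTRATIVE EXAMPLE: PARITIES

Let each $y_t$ be uniform on $\{0,1\}^D$. Let the state be $x_t=(y_{1:t},s_t)$, where $s_t=\langle\Phi(x_{t-1}),y_t\rangle \bmod 2$ and $\Phi$ is a random table inside the simulator.

A simulated particle matches the real observation with probability $2^{-D}$, so the bootstrap filter and NBF lose all their particles unless $n$ is of order $2^D$. A filter trained before the episode is unlikely to have seen the table entry needed at step $T$, unless training made on the order of $2^{D(T-1)}$ calls. Along the real episode, however, each update is described by the $D$ bits of $\Phi(x_{t-1})$. A uniform code therefore has $L_T=DT\log2$ and $\Xi_T=0$.

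## 4 FILTERING WITH MARKETS

Fix $\beta\in(0,1/4]$ and let $U(z)=z-\beta z^2$. A **bet** is a function $f:X\to[-1,1]$. The **advantage** of a belief $a$ against a price $q\in\Delta X$ is

$$
d(a,q)\stackrel{\text{def}}{=}\sup\{a(U\circ f): f\text{ a bet},\ q(f)\le0\}.
$$

The market filter keeps one trader for each path. When a path is extended, its wealth is divided according to $\Pi_t$. Each trader enters step $t$ with a nearly optimal bet $f$ against $q_{t-1}$, and a Lagrange multiplier $c$ for the constraint $q_{t-1}(f)\le0$. The filter then repeats the following $n$ times:

1. Draw $x\sim q_{t-1}$ and simulate $(x',y)\sim M_t(\cdot\mid x)$.
2. Give each trader the belief that its rule assigns to the *simulated* observation $y$. Adjust prices until the weighted average of the traders' new bets $F(\cdot,y)$ is almost nonpositive at every state.
3. Multiply each trader's wealth by $1+\frac\beta4c\,\big(F(x',y)-f(x)\big)$.

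When the real observation arrives, the filter runs the market for $y_t$ and outputs its price. Appendix A gives the pseudocode.

No particle has to match the real observation. Also, a trader is paid only for the *difference* between its bets on a particle and on that particle's parent. Its expected gains therefore telescope over time, which is why the horizon does not enter the bound.

### 4.1 CONVERGENCE OF THE MARKET FILTER

**Theorem 4.1** (Occam's Razor for Filtering). *Fix any belief code, any reference path and any bounded $(\mathcal F_t)$-stopping time $\tau$. Let $L\ge\max\{1,\mathbb EL_\tau\}$ and $\Xi\ge\mathbb E\,\Xi_\tau$. The market filter with $n$ particles satisfies:*

*(a) with $\beta=\min\{1/4,\sqrt{L/n}\}$,*
$$\mathbb E\,\mathrm{TV}(p_\tau,q_\tau)\le6\sqrt{L/n}+4\Xi;$$

*(b) with $\beta=1/4$, which requires no knowledge of $L$,*
$$\mathbb E\,\mathrm{TV}(p_\tau,q_\tau)^2\le23L/n+6\Xi.$$

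Both terms in (a) are necessary, even when the length and the error are spread over many steps.

**Theorem 4.2** (Matching Lower Bounds). *There is a constant $c_0>0$ such that the following holds for all positive integers $n,T,m,k$ and all $\xi\in[0,1]$. Consider algorithms that see $y_{1:T}$ in advance and make at most $nT$ adaptive calls to $M_1,\dots,M_T$.*

*(a) There is a family of systems with $|Y|=2k$, and a code giving each member $L_T=kmT\log2$ and $\Xi_T=0$, such that every algorithm has, on some member,*
$$\mathbb E\,\mathrm{TV}(p_T,q_T)\ge c_0\min\{1,\sqrt{kmT/n}\}.$$
*All beliefs lie in one family $\{p_\theta:\theta\in[-1,1]^m\}$ that is $\sqrt T$-Lipschitz from $\|\cdot\|_\infty$ to $\mathrm{TV}$.*

*(b) There is a family of systems, and a code giving each member $L_T=\log2$ and $\xi_t\le\xi$ for all $t$, such that every algorithm has, on some member,*
$$\mathbb E\,\mathrm{TV}(p_T,q_T)\ge c_0\min\{1,(T-1)\xi\}.$$

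Hence, over problems with length at most $L\ge1$ and error at most $\Xi$, the minimax error is $\Theta(\min\{1,\sqrt{L/n}+\Xi\})$. A weaker converse holds for every family.

**Proposition 4.3** (Short Codes Are Necessary). *Let $X$ and $Y$ be finite, and consider a family of systems in which $M_t$ is a function of $y_{1:t-1}$. Suppose a filter makes its $n$ calls at each step before seeing that step's observation, and has expected error at most $\delta$ at every $t\le T$ on every member. Then some randomized code gives every member $L_T\le nT\log(|X||Y|)$ and $\mathbb E\,\Xi_T\le T\delta$. If the calls may follow the observation, the same holds with $n|Y|$ in place of $n$.*

For filters that simulate before observing, polynomial particle complexity is therefore *equivalent* to the existence of accurate codes of polynomial length. Here "polynomial" refers to $T$, $\log|X|$, $\log|Y|$ and the inverse accuracy. All proofs are in the appendix.

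## 5 APPLICATIONS

### 5.1 HIGH-DIMENSIONAL OBSERVATIONS

Solinas et al. (2025) note that NBF can still suffer impoverishment within one step. A generator that is conditioned on the observation allows the market filter to avoid this.

**Corollary 5.1.** *Let $\{g_\theta:\theta\in[-1,1]^m\}$ be rules with $\mathrm{TV}(g_\theta(y),g_{\theta'}(y))\le\Lambda\|\theta-\theta'\|_\infty$, where $\Lambda\ge1$. Suppose that for each $t\le T$ some $\mathcal F_{t-1}$-measurable $\theta_t$ has $\mathbb E\,\mathrm{TV}(p_t,g_{\theta_t}(y_t))\le\xi$. For $\epsilon\in(0,1)$ and*
$$n\ge144\,mT\epsilon^{-2}\log\lceil8\Lambda T/\epsilon\rceil,$$
*the market filter has expected error at most $\epsilon+4T\xi$ at every $t\le T$, whatever $X$ and $Y$ are.*

### 5.2 BELIEF EMBEDDINGS

**Corollary 5.2.** *Let $Y$ be finite, and let $\{p_\theta:\theta\in[-1,1]^m\}$ be a $\Lambda$-Lipschitz generator with $\mathbb E\inf_\theta\mathrm{TV}(p_t,p_\theta)\le\xi$ for all $t\le T$. Then Corollary 5.1 holds with $m|Y|$ in place of $m$. Conversely, for $\xi=0$, $\Lambda=\sqrt T$, even $|Y|$ and $\epsilon<c_0$, every algorithm needs $\Omega(m|Y|T/\epsilon^2)$ particles in the worst case.*

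The quantity $\xi$ is at most the total variation error of embedding samples from the *true* belief. Solinas et al. evaluate that procedure as their "Approx Beliefs" baseline.

### 5.3 CHANGING POLICIES OVER AN INFINITE HORIZON

A recurrent filter maps a belief and an observation to a new belief. Suppose we have a library of them, but do not know which one fits the current policy or when the policy changes.

**Corollary 5.3.** *Suppose the true beliefs are produced by applying one of $N$ known recurrent filters at each step, with at most $S$ switches, all by time $T_0$. With $\beta=1/4$ and no knowledge of $S$ or $T_0$, the market filter satisfies*
$$
\Pr\Big[\sup_{t\ge1}\mathrm{TV}(p_t,q_t)>\epsilon\Big]\le\frac{23\big(1+(S+1)\log N+2S\log T_0\big)}{n\epsilon^2}.
$$

### 5.4 LEARNING THE MODEL WHILE FILTERING

Consider $K$ episodes of length $T$, each with a known initial law. Suppose there are $N$ candidate codes, for example one for each discretized weight vector of a generator.

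**Corollary 5.4.** *Suppose one unknown candidate has, in every episode, a reference path with expected length at most $L\ge1$ and expected error at most $\Xi$. A market filter that keeps its wealth between episodes satisfies, for every $s\le T$,*
$$
\frac1K\sum_{e=1}^K\mathbb E\,\mathrm{TV}(p_{e,s},q_{e,s})^2\le\frac{23}n\Big(L+\frac{\log(NT)}K\Big)+6\Xi.
$$

The filter learns only from particles that it generated itself, and it pays for learning the model once.

## 6 DISCUSSION

Our results settle the simulation cost of filtering with a model, but not its computational cost. The market filter enumerates paths, of which there are exponentially many in the description length. It also uses densities of the model's beliefs and exact integrals against them. We do not claim that NBF's mean-pooled encoder attains our rates. The analysis does suggest two inputs for a learned update that NBF's encoder omits: each particle's parent and its simulated observation.

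The guarantees are averages over observations generated by the system. They do not cover an arbitrary fixed observation sequence, and they assume that the simulator is correct.

### 6.1 RELATED WORK

The closest filtering result we know is that of Al-Jarrah et al. (2025), who analyze a likelihood-free filter that fits a conditional transport map at every step. They assume uniform geometric stability of the filter, and their bias term is measured at the algorithm's approximate belief. Theorem 4.1 needs no stability and measures bias at the true belief. Jiang (2025) selects among complete history-to-belief maps, using trajectories from a fixed policy and only sampling access to the candidates. There, one candidate must be correct across histories, whereas our code describes only the updates along the realized episode. Solinas et al. (2026) train an NBF model during planning, using the realized hidden states as targets.

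Our technique owes most to improper hypothesis selection. Bousquet et al. (2019) introduced the goal of finding a distribution that is almost as close to every candidate as the sampled distribution is. Kale et al. (2026) and Aamand et al. (2026) attain the optimal sample complexity using multiplicative weights, and Kale et al. use at most one sample per round, as we do. Adding up such one-step guarantees would give an error of order $T\sqrt{(\log N)/n}$ for $N$ candidates, and would require particles conditioned on the real observation. Lemma B.3 is the new ingredient that removes both limitations.

Description-length bounds for independent data are due to Blumer et al. (1987) and Barron & Cover (1991). Board & Pitt (1992) prove a converse in that setting. Aggregating beliefs through markets goes back to Eisenberg & Gale (1959), and choosing prices so that traders cannot profit is the idea behind defensive forecasting (Vovk et al., 2005) and logical induction (Garrabrant et al., 2016). Our wealth update has the form of the Prod algorithm (Cesa-Bianchi et al., 2007), and Corollary 5.3 uses a fixed-share code (Herbster & Warmuth, 1998). Liu (2026) uses the perturbed channel of Appendix C.1 for a one-step lower bound.

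## 7 CONCLUSION

In the worst case, the number of particles needed for filtering is proportional to the description length of the true belief updates. The market filter attains this rate without assumptions on the dynamics or the size of the observations. Attaining it efficiently for neural generators remains open.

## A MARKET FILTER PSEUDOCODE

Set $\eta=\beta/4$. At step $t$, both subroutines use the tolerance $\zeta=\zeta_t=1/(8nt^2)$. We use the same symbol for a measure and its density, and $\operatorname{clip}$ denotes projection onto $[-1,1]$.

**Bet$(a,q)$.** Take densities with respect to a common measure. For $c>0$, define
$$
f_c(x)=\operatorname{clip}\Big(\frac{1-c\,q(x)/a(x)}{2\beta}\Big),
$$
with $f_c(x)=-1$ where $a(x)=0$. Return $(f_c,c)$ for the smallest $c\ge\zeta$ such that $q(f_c)\le0$.

**Market$\big((v_h,b_h)_{h=1}^N\big)$.** Normalize the weights $v_h\ge0$ to sum to one. Take densities with respect to $\frac1N\sum_hb_h$, in versions with $0\le b_h\le N$ everywhere. Let $\alpha=\zeta/2$, $J=\lceil4\zeta^{-2}\log(3N/\zeta)\rceil$ and $r_1\equiv1$. For $j=1,\dots,J$, let $f_{h,j}$ be the bet returned by Bet$(b_h,r_j)$ with these densities, and set
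$$
z_j=\sum_hv_hf_{h,j},\qquad r_{j+1}(x)=r_j(x)\,\frac{1+\alpha z_j(x)}{1+\alpha\, r_j(z_j)}.
$$
Return the bets $F_h=\frac1J\sum_jf_{h,j}$, and the price $r_j$ for a uniformly random $j\le J$.

---

**Algorithm 1:** Step $t$ of the market filter

Initially the empty path has wealth $W=1$ and belief $a=p_0$, and $q_0=p_0$.

1. For each path $h=(h^-,\theta)$ of length $t$, set $W_h\leftarrow W_{h^-}\Pi_t(\theta\mid h^-)$ and $(f_h,c_h)\leftarrow\text{Bet}(a_{h^-},q_{t-1})$.
2. For $i=1,\dots,n$:
   - Set $v_h^i\leftarrow W_hc_h$. For each $y$, let $F_h^i(\cdot,y)$ denote the bets of Market$\big((v_h^i,g_h(y))_h\big)$.
   - Draw $x\sim q_{t-1}$ and $(x',y)\sim M_t(\cdot\mid x)$.
   - For each $h$, set $W_h\leftarrow W_h\big[1+\eta c_h\big(F_h^i(x',y)-f_h(x)\big)\big]$.
3. Observe $y_t$ and set $a_h\leftarrow g_h(y_t)$. Draw $i$ uniformly from $\{1,\dots,n\}$ and output the price $q_t$ of Market$\big((v_h^i,a_h)_h\big)$.

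---

The functions $F_h^i$ are defined for all $y$, but only $n+1$ markets are run per step.

## B PROOF OF THEOREM 4.1

We first prove four lemmas. We use the inequality $\log(1+u)\ge u-u^2$ for $u\ge-1/2$.

**Lemma B.1** (Advantage). *For all $a,a',q\in\Delta X$, we have $d(a,a)=0$ and*
$$
|d(a,q)-d(a',q)|\le2\,\mathrm{TV}(a,a'),\qquad \mathrm{TV}(a,q)\le d(a,q)+\beta,\qquad \tfrac34\mathrm{TV}(a,q)^2\le d(a,q).
$$

*Proof.* Since $U(z)\le z$ and $U(0)=0$, we have $d(a,a)=0$. The function $U$ is increasing on $[-1,1]$ with $U(1)-U(-1)=2$, so every bet satisfies
$$
|a(U\circ f)-a'(U\circ f)|\le2\,\mathrm{TV}(a,a').\tag{1}
$$
This gives the first inequality. Now choose $A$ with $a(A)-q(A)=\mathrm{TV}(a,q)$. For $s\in[0,1]$, the bet $s(1_A-q(A))$ shows that $d(a,q)\ge s\,\mathrm{TV}(a,q)-\beta s^2$. Take $s=1$ and $s=\mathrm{TV}(a,q)$. $\square$

**Lemma B.2** (Bets). *Bet$(a,q)$ is well defined, and its output $(f,c)$ satisfies*
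$$
\zeta\le c\le2,\qquad-\zeta\le c\,q(f)\le0,\qquad d(a,q)-\zeta\le a(U\circ f)\le d(a,q).
$$

*Proof.* At each $x$, the value $f_c(x)$ maximizes $a(x)U(z)-c\,q(x)z$ over $z\in[-1,1]$. Comparing $f_2$ with the constant $-1$ gives
$$a(U\circ f_2)-2q(f_2)\ge U(-1)+2=U(1),$$
so $q(f_2)\le0$. By dominated convergence, $c\mapsto q(f_c)$ is continuous. The smallest admissible $c$ therefore exists and is at most $2$. Either $c=\zeta$ or $q(f)=0$, which gives the second claim.

The bet $f$ is feasible in the definition of $d(a,q)$. Any other feasible bet $f'$ satisfies
$$
a(U\circ f')\le a(U\circ f')-c\,q(f')\le a(U\circ f)-c\,q(f)\le a(U\circ f)+\zeta.\qquad\square
$$

The next lemma bounds a gain under the trader's belief by a growth rate under the filter's belief. It needs no bound on their density ratio, and their supports may differ.

**Lemma B.3** (Change of Measure). *Let $(f,c)=\mathrm{Bet}(a,q)$. For every kernel $M$ and every $F:X\times Y\to[-1,1]$,*
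$$
aM(U\circ F)-d(a,q)\le\frac1\eta\,\mathbb E_{x\sim q,\ (x',y)\sim M(\cdot\mid x)}\log\Big[1+\eta c\big(F(x',y)-f(x)\big)\Big].
$$

*Proof.* We claim that for all $x$ and all $z\in[-1,1]$,
$$
a(x)\big[U(z)-U(f(x))\big]\le c\,q(x)\Big[(z-f(x))-\frac\beta2(z-f(x))^2\Big].\tag{2}
$$
Fix $x$, drop it from the notation, and let $\ell(z)=aU(z)-cqz$. The claim is that $\ell(f)-\ell(z)\ge\frac\beta2cq(z-f)^2$.

Suppose first that $a\ge cq/2$. Since $f$ maximizes $\ell$ on $[-1,1]$, we have $\ell'(f)(z-f)\le0$. Since $\ell$ is quadratic,
$$\ell(f)-\ell(z)\ge\beta a(z-f)^2\ge\tfrac\beta2cq(z-f)^2.$$

Suppose instead that $a<cq/2$. Then $\ell'\le\frac32a-cq<-cq/4$ on $[-1,1]$, so $f=-1$. Since $0\le z-f\le2$,
$$\ell(f)-\ell(z)\ge\tfrac14cq(z-f)\ge\tfrac18cq(z-f)^2\ge\tfrac\beta2cq(z-f)^2.$$
This proves (2).

Put $z=F(x',y)$ and $G=F(x',y)-f(x)$. Integrating (2) against $M(\cdot\mid x)$ and then over $x$ gives
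$$
aM(U\circ F)-a(U\circ f)\le\mathbb E\big[c\,(G-\tfrac\beta2G^2)\big].
$$
We have $\eta c\le\beta/2$ and $|\eta cG|\le1/4$, so $\log(1+\eta cG)\ge\eta c\,(G-\frac\beta2G^2)$. Finally, $a(U\circ f)\le d(a,q)$ by Lemma B.2. $\square$

**Lemma B.4** (Markets). *The bets $F_h$ and the random price $r$ returned by Market satisfy, with normalized weights,*

*(i) $\sum_hv_hF_h(x)\le\zeta$ for every $x\in X$;*

*(ii) $\mathbb E\,d(b_h,r)\le b_h(U\circ F_h)+\zeta$ for every $h$.*

*Proof.* By Lemma B.2, each normalizer $1+\alpha\,r_j(z_j)$ lies in $[1-\alpha,1]$.

If $r_j(x)\ge3N/(2\zeta)$, then every $f_{h,j}(x)$ equals $-1$, because every multiplier is at least $\zeta$ and $b_h(x)\le N$. In that case $r_{j+1}(x)\le r_j(x)$. In all cases $r_{j+1}(x)\le\frac{1+\alpha}{1-\alpha}r_j(x)\le2r_j(x)$. By induction, $r_j\le3N/\zeta$ everywhere. Hence
$$
\log\frac{3N}\zeta\ge\log r_{J+1}(x)\ge\sum_{j\le J}\log(1+\alpha z_j(x))\ge\alpha\sum_{j\le J}z_j(x)-\alpha^2J.
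$$
Dividing by $\alpha J$ gives (i). For (ii), average the inequalities $d(b_h,r_j)\le b_h(U\circ f_{h,j})+\zeta$ over $j$ and use the concavity of $U$. $\square$

*Proof of Theorem 4.1.* Write $a_t=g_{h_t^*}(y_t)$, $a_0=p_0$ and $d_t=d(a_t,q_t)$, so that $d_0=\xi_0=0$. Let $R_{t,i}$ be the factor by which particle $i$ of step $t$ multiplies the wealth of $h_t^*$. All wealth factors lie in $[3/4,5/4]$.

**One step.** Fix $t$ and write $F^i$ for $F^i_{h_t^*}$. Condition on $\mathcal F_{t-1}$, on the step's particles, and on the index $i$ drawn in line 3. Then $F^i$ is fixed, and $(x_t,y_t)$ has law $p_{t-1}M_t$. Lemma B.4(ii) and two applications of (1) give, under this conditioning,
$$
\begin{aligned}
\mathbb E\,d_t&\le\mathbb E\,a_t\big(U\circ F^i(\cdot,y_t)\big)+\zeta_t\\
&\le p_{t-1}M_t(U\circ F^i)+2\,\mathbb E\,\xi_t+\zeta_t\\
&\le a_{t-1}M_t(U\circ F^i)+2\xi_{t-1}+2\,\mathbb E\,\xi_t+\zeta_t.
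\end{aligned}
$$
The last line also uses that $M_t$ does not increase total variation distance.

The function $F^i$ is determined before particle $i$ is drawn. Lemma B.3 therefore applies conditionally on $\mathcal F_{t-1}$ and the first $i-1$ particles. Averaging over the particles and over $i$ yields
$$
\mathbb E[d_t-d_{t-1}\mid\mathcal F_{t-1}]\le\mathbb E\Big[\frac1{\eta n}\sum_{i=1}^n\log R_{t,i}+2\xi_{t-1}+2\xi_t\;\Big|\;\mathcal F_{t-1}\Big]+\zeta_t.\tag{3}
$$

**Total wealth.** Let $V=\sum_hW_h$. It starts at $1$ and is unchanged by line 1. One particle changes it by
$$
\eta\sum_hW_hc_hF_h^i(x',y)-\eta\sum_hW_hc_hf_h(x).
$$
The first term is always at most $2\eta\zeta_tV$, by Lemma B.4(i) and $c_h\le2$. The second term, including its sign, has conditional mean at most $\eta\zeta_tV$, by Lemma B.2. By Jensen's inequality, each particle raises $\log V$ by at most $3\eta\zeta_t$ in conditional expectation.

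At time $\tau$, the total $V$ is at least the wealth of $h_\tau^*$, which is $e^{-L_\tau}\prod_{t\le\tau}\prod_iR_{t,i}$. Since $\{\tau\ge t\}\in\mathcal F_{t-1}$, it follows that
$$
\mathbb E\sum_{t\le\tau}\sum_{i=1}^n\log R_{t,i}\le\mathbb EL_\tau+3\eta n\sum_{t\ge1}\zeta_t.\tag{4}
$$

**Summing over time.** Multiply (3) by $1\{\tau\ge t\}$, take expectations, sum over $t$ and apply (4). Lemma B.1 gives $d(p_\tau,q_\tau)\le d_\tau+2\xi_\tau$, and $4\sum_t\zeta_t\le1/n$. Therefore
$$
\mathbb E\,d(p_\tau,q_\tau)\le\frac{4L}{\beta n}+\frac1n+4\Xi.
$$

For (a), the claim is trivial if $\sqrt{L/n}>1/4$. Otherwise Lemma B.1 bounds the error by $5\sqrt{L/n}+1/n+4\Xi$, and $1/n\le\sqrt{L/n}$. For (b), Lemma B.1 bounds the squared error by $\frac43(17L/n+4\Xi)\le23L/n+6\Xi$. $\square$

## C PROOF OF THEOREM 4.2

In each part we draw the system at random and bound the average error from below.

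### C.1 DESCRIPTION LENGTH

**Construction.** Let $X=[m]\times\{\pm1\}$, $Y=[k]\times\{\pm1\}$, and let $p_0$ be uniform. Set
$$
\gamma^2=\min\Big\{\frac{km}{8n},\frac1{4T}\Big\},\qquad\lambda=\operatorname{artanh}\gamma,
$$
so that $\gamma\le\lambda\le2\gamma\le T^{-1/2}$. Draw independent uniform signs $\sigma_{t,i,j}$. From state $(i,v)$, the kernel $M_t$ keeps the state and emits $(j,s)$ with probability $(1+\gamma vs\sigma_{t,i,j})/(2k)$. Take the array $\sigma_t$ as the label at step $t$, code it uniformly, and let each path name its exact Bayes update. Then $L_T=kmT\log2$ and $\Xi_T=0$.

Write $y_t=(j_t,s_t)$, $\omega_{t,i}=s_t\sigma_{t,i,j_t}$ and $S_i=\sum_{t\le T}\omega_{t,i}$. Then $p_T(i,v)=w_{i,v}/Z$, where
$$
w_{i,v}=\frac1{2m}\prod_t(1+\gamma v\omega_{t,i})=\frac{(1-\gamma^2)^{T/2}}{2m}e^{\lambda vS_i},\qquad Z=\sum_{i,v}w_{i,v}.
$$
The same formula holds at earlier times. Every belief therefore has the form $p_\theta(i,v)\propto e^{\sqrt Tv\theta_i}$ with $\theta\in[-1,1]^m$. Differentiating in $\theta$ shows that this family is $\sqrt T$-Lipschitz.

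**Reduction to one coordinate.** Under $\mathbb P_0$, let the real observations be uniform and independent of the signs, with the simulator unchanged. The true law has density $Z$ with respect to $\mathbb P_0$, so
$$\mathbb E\,\mathrm{TV}(p_T,q_T)=\tfrac12\mathbb E_0\sum_{i,v}|w_{i,v}-Zq_T(i,v)|.$$
Let $\mu_i$ be the mean of $v$ given $i$ under $q_T$, or $0$ if this is undefined. Then $\sum_v(v-\mu_i)q_T(i,v)=0$ and $|v-\mu_i|\le2$, so
$$
\sum_v|w_{i,v}-Zq_T(i,v)|\ge\frac12\Big|\sum_v(v-\mu_i)w_{i,v}\Big|\ge\frac{(1-\gamma^2)^{T/2}}{2m}\,|\tanh(\lambda S_i)-\mu_i|.
$$
Let $I$ be an independent uniform index. Since $(1-\gamma^2)^{T/2}\ge1/2$,
$$
\mathbb E\,\mathrm{TV}(p_T,q_T)\ge\tfrac18\,\mathbb E_0|\tanh(\lambda S_I)-\mu_I|.\tag{5}
$$

**Information.** Work under $\mathbb P_0$. Let $\mathcal D$ consist of the real observations, the algorithm's seed, all signs $\sigma_{t,i,j}$ with $j\ne j_t$, and the simulator's answers. The first three are independent of $\omega$. The likelihood of each answer involves at most one $\omega_{t,i}$, so these signs are independent given $\mathcal D$. Let $\bar\omega_{t,i}$ be their conditional means.

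A call to $M_t$ emits $j=j_t$ with probability $1/k$. Its answer is therefore within KL divergence $\gamma^2/k$ of the law obtained by replacing $\omega_{t,i}$ with zero. By the chain rule, the mutual information between $\omega$ and $\mathcal D$ is at most $nT\gamma^2/k\le mT/8$. Pinsker's inequality then gives $\sum_{t,i}\mathbb E_0\bar\omega_{t,i}^2\le mT/4$. Hence $\mathbb E_0\operatorname{Var}(S_I\mid\mathcal D,I)\ge3T/4$.

**Anticoncentration.** Let $S=S_I$, and let $S'$ be a conditionally independent copy given $(\mathcal D,I)$. Each is marginally a sum of $T$ uniform signs. Thus $\mathbb E_0(S-S')^2\ge3T/2$ and $\mathbb E_0(S-S')^4\le16\,\mathbb E_0S^4\le48T^2$.

By the Paley–Zygmund inequality, $(S-S')^2\ge3T/4$ with probability at least $3/256$. By Chebyshev's inequality, $\max\{|S|,|S'|\}>20\sqrt T$ with probability at most $1/200$. So with probability at least $1/200$,
$$
|\tanh(\lambda S)-\tanh(\lambda S')|\ge\frac{\gamma\sqrt{3T/4}}{\cosh^2(20)}.
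$$
Since $\mu_I$ is determined by $(\mathcal D,I)$, the expectation in (5) is at least $\frac12\mathbb E_0|\tanh(\lambda S)-\tanh(\lambda S')|$. This is at least a constant times $\gamma\sqrt T$, which proves (a). $\square$

Appending the last observation to the state makes the emission function deterministic and known. The bound therefore also applies to filters that can evaluate observation likelihoods.

### C.2 MODEL ERROR

Let $Y=[B]$. The states are a start state $\mathsf r$, keys $w\in[B]$, and two absorbing states $\pm$. Draw a uniform sign $\sigma$ and independent uniform functions $\Phi_t:[B]\to[B]$. The kernel $M_t$ emits a uniform $y$ and moves as follows:

- From $\mathsf r$, it moves to the key $\Phi_t(y)$ with probability $\xi$ and otherwise stays.
- From a key $w$, it moves to $\sigma$ if $t\ge2$ and $w=\Phi_{t-1}(y_{t-1})$, where $y_{t-1}$ is the real observation. Otherwise it moves to $\mathsf r$.

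Starting from $\mathsf r$, the belief $p_t$ has mass $\rho_t=1-(1-\xi)^{t-1}$ on $\sigma$, mass at most $\xi$ on one key, and the rest on $\mathsf r$. A code with two paths, proposing $\rho_t\delta_\pm+(1-\rho_t)\delta_{\mathsf r}$, has $L_T=\log2$ and $\xi_t\le\xi$.

Couple the algorithm's run with a run on a dummy simulator, in which every key returns to $\mathsf r$ and each value $\Phi_t(y_t)$ is replaced by $1$. The dummy run is independent of $\sigma$ and of the true values $\Phi_t(y_t)$. The runs agree unless some call to $M_t$ emits $y_t$ or is made at the key $\Phi_{t-1}(y_{t-1})$. In the dummy run, each of these events has probability at most $1/B$ per call.

Since $p_T(+)$ is equally likely to be $0$ or $\rho_T$, the expected error is at least $\rho_T/2-2nT/B$. Finally, $\rho_T\ge\frac12\min\{1,(T-1)\xi\}$. Taking $B$ large proves (b). $\square$

## D REMAINING PROOFS

**Proposition 4.3.** Give the code a random seed for the assumed filter. A label is a list of $n$ simulator answers, coded uniformly. A path's rule maps $y$ to the output of that filter when run on the seed, the listed answers, the past observations and $y$. Generate the reference path by running the filter on a private copy of the simulator. Its label at step $t$ is fixed before $y_t$, and $\mathbb E\,\xi_t\le\delta$. If the calls may depend on $y_t$, let a label contain one list for each value of $y_t$. $\square$

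**Corollary 5.1.** Let $\delta=\epsilon/(8T)$. A grid with $\lceil\Lambda/\delta\rceil^m$ points covers $[-1,1]^m$ within distance $\delta/\Lambda$. Code the grid uniformly at each step, and round each $\theta_t$ to the grid. Then $L=mT\log\lceil\Lambda/\delta\rceil$ and $\Xi\le T(\xi+\delta)$. Apply Theorem 4.1(a). $\square$

**Corollary 5.2.** Apply Corollary 5.1 to the rules $y\mapsto p_{\theta(y)}$, which have $m|Y|$ parameters. For each $y$, choose $\theta(y)$ closest to the belief that would follow that observation. The converse is Theorem 4.2(a). $\square$

**Corollary 5.3.** A label selects the recurrent filter that is applied to the path's previous belief. Let $\Pi_1$ be uniform, and for $t\ge2$ let
$$\Pi_t(\theta\mid h)=(1-t^{-2})1\{\theta=\theta_{t-1}\}+t^{-2}/N.$$
Since $\prod_{t\ge2}(1-t^{-2})=1/2$, the true path has length at most $1+(S+1)\log N+2S\log T_0$ at all times, and zero error. Let $\tau$ be the first time the error exceeds $\epsilon$, capped at $T$. Apply Theorem 4.1(b) and Markov's inequality, and let $T\to\infty$. $\square$

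**Corollary 5.4.** Run Algorithm 1 with $\beta=1/4$ on the concatenated episodes. Each path begins by choosing a candidate code and a mark in $\{1,\dots,T\}$ uniformly, which costs $\log(NT)$. At the start of each episode, reset $q$ and all $a_h$ to the initial law, and keep the wealth. A trader with mark $s$ uses $c_h=0$ after step $s$ of each episode.

The proof of (4) uses only $0\le c_h\le2$ and $c_h\,q_{t-1}(f_h)\ge-\zeta_t$, so it still applies. Consider the reference trader with the correct code and mark $s$. Inequality (3) holds during the first $s$ steps of each episode, and its wealth factors equal $1$ at the other steps. The advantage starts each episode at zero, so summing gives
$$
\sum_{e=1}^K\mathbb E\,d(p_{e,s},q_{e,s})\le\frac{16\big(KL+\log(NT)\big)+1}n+4K\Xi.
$$
Lemma B.1 completes the proof. $\square$
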